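# Minimax optimality of the best–worst method under additive judgment errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Incomplete pairwise comparisons; Minimax error; Optimal design

## Abstract

The best–worst method (BWM) derives the weights of $n$ criteria from $2n-3$ of the $n(n-1)/2$ pairwise comparisons. This study determines how much worst-case accuracy is lost by omitting the others. We assume that $n\ge4$ and that each judgment is a real number within an additive tolerance $\varepsilon$ of the true ratio. Accuracy is measured by the worst-case relative error of the weight ratios. Suppose that $\varepsilon\ge1/4$ and the best-to-worst judgment $K$ exceeds $4+5\varepsilon$, or that $\varepsilon<1/4$ and $K\ge9$. First, we prove that nothing is lost: the best–worst comparisons and the complete matrix have exactly the same minimax error, and a closed-form rule attains it. Second, no adaptive procedure limited to $2n-4$ comparisons attains this error, and a fixed questionnaire attains it only if it contains every best–worst comparison. Third, the analytical solution of Wu et al. is asymptotically minimax as $K$ grows, whereas other optimal solutions of the nonlinear BWM can have twice the minimax error. Finally, under additive Gaussian errors and a best-to-worst ratio of at least 2, the unique maximin D-optimal design uses only best–worst pairs.

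## 1. Introduction

Pairwise comparisons are a standard way of eliciting criteria weights from a decision-maker (DM). The analytic hierarchy process (AHP) [1] compares all pairs. The BWM of Rezaei [2] compares each criterion only with the most and the least important ones. Its case rests on two claims: these $2n-3$ comparisons suffice for reliable weights, and two opposite references counteract anchoring [3].

Much of the theory of the BWM concerns the computation of weights from given comparisons. Rezaei [4] described the multiple optimal solutions of the nonlinear model and introduced a linear model. Brunelli and Rezaei [5] introduced a multiplicative model. Wu et al. [6] rewrote the nonlinear model as a smallest additive correction of the judgments, derived analytical solutions, and selected one of them by a secondary objective.

The choice of comparisons has been studied largely by simulation; see the survey [7]. Szádoczki et al. [8] compared the best–worst pattern with nearly regular graphs. Tsyganok et al. [9] searched numerically for the worst-case relative errors of three patterns, and found that the winner depends on whether distant objects are compared more accurately than close ones. Shah et al. [10] proved graph-dependent minimax bounds, up to constant factors, in stochastic comparison models. The work closest in aim to ours is that of Aguilar and Kreinovich [11], who explain theoretically why the largest or the smallest object is the preferred reference for ratio estimates. These studies leave three questions.

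- How much more accurate can weights be if all comparisons are collected and processed in the best possible way?
- Can another questionnaire, perhaps shorter or adaptive, match the BWM?
- Do the analytical solutions of [6] make full use of the comparisons?

We answer them for the additive deviations that the nonlinear BWM minimizes, with $n\ge4$ criteria and real-valued judgments. Write $\varepsilon$ for the tolerance and $K$ for the best-to-worst judgment. The contributions are as follows.

- If $\varepsilon\ge1/4$ and $K>4+5\varepsilon$, or $\varepsilon<1/4$ and $K\ge9$, the best–worst comparisons have the same minimax error as the complete matrix. They form the unique minimal questionnaire with this property, and adaptivity cannot save even one comparison (Theorem 1). For $K=9$, this covers every tolerance below one scale step. For $\varepsilon\ge1/4$ and any $K>1+3\varepsilon$, the loss is at most a factor $(n-2)/(n-3)$ (Theorem 2).
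- The optimal rule is explicit. It is unaffected by a bias that shifts both judgments on an intermediate criterion by the same amount. The solution of [6], which needs no knowledge of $\varepsilon$, is asymptotically optimal as $K\to\infty$ (Theorem 3).
- Related results hold for other convex error scales (Theorem 4) and for Gaussian errors (Theorem 5).

Section 2 recalls the BWM and defines the minimax error. Section 3 proves the results. Section 4 gives examples and a comparison of methods, and Section 5 concludes.

## 2. Best–worst method

### 2.1. The nonlinear model and its analytical solution

Throughout, $n\ge4$. The best and worst criteria are $B$ and $W$. The other $m=n-2$ criteria are called *intermediate*. The *best–worst pairs* are the $2n-3$ pairs that contain $B$ or $W$. Given the judgments on these pairs, the nonlinear BWM solves

$$\min\ \xi\quad\text{s.t.}\quad \left|\frac{w_B}{w_j}-a_{Bj}\right|\le\xi,\qquad \left|\frac{w_j}{w_W}-a_{jW}\right|\le\xi\quad\forall j. \tag{1}$$

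Weight vectors are positive, and proportional vectors are identified.

The solution selected in [6, Eqs. (21) and (30)] moves $a_{Bj}$ and $a_{jW}$ by the same amount until their product equals the corrected best-to-worst value $T=\tilde a_{BW}$. It therefore preserves the difference $d_j=a_{jW}-a_{Bj}$, and its weights are

$$v_W=1,\qquad v_B=T,\qquad v_j=\frac{d_j+\sqrt{d_j^2+4T}}{2}\quad(j\ne B,W). \tag{2}$$

### 2.2. Judgment errors

The position of a ratio $r$ on the two-sided response scale $9,\dots,2,1,2,\dots,9$ is

$$\varphi(r)=r-1\quad(r\ge1),\qquad \varphi(r)=1-1/r\quad(r\le1).$$

Fix $\varepsilon>0$ and $K>1+\varepsilon$, and put $g=K-\varepsilon$.

**Definition 1.** A true weight vector $w$ and a positive reciprocal matrix $A=(a_{ij})$ are *compatible* if $a_{BW}=K$ and, for all $i,j$,

$$w_W\le w_j\le w_B,\qquad a_{Bj},a_{jW}\ge1,\qquad |\varphi(a_{ij})-\varphi(w_i/w_j)|\le\varepsilon .$$

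On best–worst pairs, the last condition is the constraint of (1) with $\xi=\varepsilon$. Rounding to the integer scale alone produces errors of this kind with $\varepsilon=1/2$.

### 2.3. Elicitation procedures and minimax error

We measure the error of an estimate $v$ by Hilbert's projective metric,

$$H(v,w)=\max_{i,j}\ln\frac{v_i/v_j}{w_i/w_j}.$$

Thus $H(v,w)\le R$ means that every weight ratio is correct within a factor $e^R$. In the coordinates

$$y_j(w)=\ln\frac{w_j}{\sqrt{w_Bw_W}},$$

$H(v,w)$ is the difference between the largest and the smallest of the numbers $y_j(v)-y_j(w)$.

**Definition 2.** A *procedure* is a deterministic algorithm that knows $B$, $W$ and $\varepsilon$. Its first comparison is $a_{BW}=K$. It then asks for further entries of $A$, possibly depending on earlier answers, and outputs a weight vector $v$. Its *error* is the supremum of $H(v,w)$ over compatible $(w,A)$. A *fixed questionnaire* is a set of pairs, including $\{B,W\}$, that is chosen in advance.

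Let $R_{\rm all}$ be the infimum of the errors of all procedures, including those that read the complete matrix. Let $R_{\rm BW}$ be the infimum over procedures that ask only best–worst pairs. Clearly $R_{\rm all}\le R_{\rm BW}$.

We use two standard devices of optimal recovery [12]: midpoint estimates and the *two-point bound*. The latter follows from the triangle inequality. If the answers received by a procedure are compatible with both $w$ and $w'$, then its error is at least $H(w,w')/2$. Only the asked entries need to be checked, since the others can be set to the true ratios.

## 3. A minimax framework for the best–worst method

### 3.1. A closed-form weighting rule

For $\rho\ge0$, define $F(\rho)\ge0$ by

$$\cosh F(\rho)=\max\left\{1+\frac{\rho^2}{2g},\ \frac{2K+\rho^2}{2\sqrt{K^2-\varepsilon^2}}\right\}.$$

The central quantity is $E=F(2\varepsilon)$. Equivalently,

$$E=\max\{E_0,E_1\},\qquad E_0=2\operatorname{arsinh}\frac{\varepsilon}{\sqrt{K-\varepsilon}},\qquad E_1=\operatorname{arcosh}\frac{K+2\varepsilon^2}{\sqrt{K^2-\varepsilon^2}}. \tag{3}$$

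**Lemma 1.** *Let $\alpha,\beta,\alpha',\beta'>0$, with $\gamma=\alpha\beta$ and $\gamma'=\alpha'\beta'$ in $[K-\varepsilon,K+\varepsilon]$. Put $y=\frac12\ln(\alpha/\beta)$ and $y'=\frac12\ln(\alpha'/\beta')$. Then*

$$|(\alpha-\beta)-(\alpha'-\beta')|\le2\rho\quad\Longrightarrow\quad|y-y'|\le F(\rho).$$

*Moreover, $F(\rho)^2\le\rho^2/g+\varepsilon^2/g^2$, and $E=E_0$ if $\varepsilon\ge1/4$.*

**Proof.** We have the identity

$$2\sqrt{\gamma\gamma'}\cosh(y-y')=\alpha\beta'+\alpha'\beta=\gamma+\gamma'+(\alpha-\alpha')(\beta'-\beta). \tag{4}$$

The sum of $\alpha-\alpha'$ and $\beta'-\beta$ has absolute value at most $2\rho$, so their product is at most $\rho^2$. Hence

$$\cosh(y-y')\le\frac{\gamma+\gamma'+\rho^2}{2\sqrt{\gamma\gamma'}}=1+\frac{(\sqrt\gamma-\sqrt{\gamma'})^2+\rho^2}{2\sqrt{\gamma\gamma'}}.$$

This bound is convex in $(\ln\gamma,\ln\gamma')$. Its maximum is therefore attained at a corner of the square, and equals $\cosh F(\rho)$. The estimate for $F(\rho)^2$ follows from $(\sqrt\gamma-\sqrt{\gamma'})^2\le\varepsilon^2/g$ and $\cosh x\ge1+x^2/2$.

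Finally, put $g'=K+\varepsilon$. The first term in the definition of $F$ is at least the second exactly when $(2g+\rho^2)\sqrt{g'}\ge(g+g'+\rho^2)\sqrt g$, that is, when $g+\rho^2\ge\sqrt{gg'}$. If $\rho=2\varepsilon$ and $\varepsilon\ge1/4$, then $g+\rho^2\ge K\ge\sqrt{gg'}$. □

For each intermediate criterion, define the interval

$$I_j=\left\{\operatorname{arsinh}\frac{t}{2\sqrt\gamma}:\ |t-d_j|\le2\varepsilon,\ |\gamma-K|\le\varepsilon\right\}.$$

Its endpoints are the least and greatest of the four values with $t=d_j\pm2\varepsilon$ and $\gamma=K\pm\varepsilon$. Put $I_B=[\frac12\ln(K-\varepsilon),\frac12\ln(K+\varepsilon)]$ and $I_W=-I_B$. The *difference rule* is

$$v_j=\exp(\text{midpoint of }I_j)\quad\forall j. \tag{5}$$

**Proposition 1.** *The difference rule has error at most $E$.*

**Proof.** Let $w$ be compatible with the answers, and let $j$ be intermediate. Put $\alpha=w_j/w_W$, $\beta=w_B/w_j$ and $\gamma=w_B/w_W$. Then $\alpha-\beta=2\sqrt\gamma\sinh y_j(w)$ and $|\alpha-\beta-d_j|\le2\varepsilon$. Thus $y_j(w)\in I_j$. This inclusion also holds for $B$ and $W$.

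A point $y\in I_j$ arising from $(t,\gamma)$ gives the pair $(\sqrt\gamma e^{y},\sqrt\gamma e^{-y})$, with product $\gamma$ and difference $t$. Lemma 1 with $\rho=2\varepsilon$ shows that $I_j$ has length at most $E$. The pairs $(\gamma,1)$ give the same bound for $I_B$ and $I_W$.

Since $v_Bv_W=1$, the coordinate $y_j(v)$ is the midpoint of $I_j$. Hence $|y_j(v)-y_j(w)|\le E/2$ for every $j$, and $H(v,w)\le E$. □

Rule (5) uses $a_{Bj}$ and $a_{jW}$ only through their difference. Suppose that insufficient adjustment from the two anchors lowers both judgments on an intermediate criterion $j$ by the same amount $b_j$. The weights and their guarantee are then unchanged, whatever the sizes of the $b_j$.

### 3.2. Lower bounds for the complete matrix

The least favorable DMs place all intermediate criteria near the geometric mean of the two references. Comparisons among these criteria are then too coarse to add information.

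Put $\mu=\sqrt{g+\varepsilon^2}$. Then $(\mu-\varepsilon)(\mu+\varepsilon)=g$ and

$$e^{E_0}=\frac{\mu+\varepsilon}{\mu-\varepsilon}=1+\frac{2\varepsilon}{\mu-\varepsilon}.$$

For $t>0$, we have $\mu-\varepsilon>t$ exactly when $g>t(t+2\varepsilon)$. Taking $t=1$ and $t=2$ gives

$$K>1+3\varepsilon\iff E_0<\ln(1+2\varepsilon),\qquad K>4+5\varepsilon\iff E_0<\ln(1+\varepsilon), \tag{6}$$

and likewise with weak inequalities.

**Proposition 2.** *Let $K>1+3\varepsilon$.*

1. *$R_{\rm BW}\ge E_0$. If $K\ge4+5\varepsilon$, then $R_{\rm all}\ge E_0$.*
2. *$R_{\rm all}\ge\min\{E_0,\frac{n-3}{n-2}\ln(1+2\varepsilon)\}$.*
3. *If $\varepsilon\le1/4$ and $K\ge9$, then $R_{\rm all}\ge E_1$.*

**Proof.** (1) Let $a_{Bj}=a_{jW}=\mu$ for every intermediate $j$. Consider the vectors

$$w_W=1,\qquad w_B=g,\qquad \mu-\varepsilon\le w_j\le\mu+\varepsilon\quad(j\ne B,W). \tag{7}$$

The ratio $g/w_j$ also lies in $[\mu-\varepsilon,\mu+\varepsilon]\subset[1,g]$. So all these vectors are compatible with the best–worst answers. Their intermediate coordinates $y_j$ fill the cube $[-E_0/2,E_0/2]^m$. A vertex with coordinates of both signs is at distance $2E_0$ from the opposite vertex. The two-point bound gives $R_{\rm BW}\ge E_0$.

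If $K\ge4+5\varepsilon$, then by (6) no ratio of intermediate weights in (7) exceeds $1+\varepsilon$. All the vectors (7) remain compatible when every intermediate pair receives the answer 1. Thus $R_{\rm all}\ge E_0$.

(2) Let $D$ be the stated minimum, and number the intermediate criteria $0,\dots,m-1$. For $k=0,\dots,m-1$, let $w^{(k)}$ be the vector in (7) with

$$y_j(w^{(k)})=-\frac D2+\frac{D}{m-1}\big((j+k)\bmod m\big).$$

Fix $i>j$. As $k$ varies, $\ln(w^{(k)}_i/w^{(k)}_j)$ takes two values $z$ and $-z'$, where $z,z'>0$ and

$$z+z'=\frac{mD}{m-1}\le\ln(1+2\varepsilon).$$

Their positions on the response scale differ by

$$(e^z-1)+(e^{z'}-1)\le e^{z+z'}-1\le2\varepsilon .$$

Choose $a_{ij}$ midway between these positions. This gives one complete matrix compatible with all the $w^{(k)}$.

Let $v$ be the output on this matrix. The cyclic differences $y_j(v)-y_{j+1}(v)$ sum to zero, so one of them is nonpositive. For that $j$ and $k=m-1-j$, the corresponding difference for $w^{(k)}$ is $D$. Hence $H(v,w^{(k)})\ge D$.

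(3) Choose $p>0$ and $q=p+1$ with $pq=K+\varepsilon^2$. Then $p>5/2$. For two intermediate criteria $i,j$, set

$$(w_W,w_i,w_j,w_B)=(1,\ p+\varepsilon,\ q-\varepsilon,\ K+\varepsilon),$$
$$(w'_W,w'_i,w'_j,w'_B)=(1,\ p-\varepsilon,\ q+\varepsilon,\ K-\varepsilon).$$

Both lists are increasing. Let any further intermediate criteria be copies of $i$. Since $(p\pm\varepsilon)(q\mp\varepsilon)=K\pm\varepsilon$, both vectors are compatible with $a_{iW}=a_{Bj}=p$ and $a_{Bi}=a_{jW}=q$. Also,

$$\frac{w'_j}{w'_i}-\frac{w_j}{w_i}=\frac{2\varepsilon(2p+1)}{p^2-\varepsilon^2}\le2\varepsilon,$$

because $(p-1)^2>9/4>2+\varepsilon^2$. Thus the two vectors share a compatible complete matrix. Identity (4) gives $y_i(w)-y_i(w')=E_1$, and $y_j=-y_i$ in both vectors. Therefore $H(w,w')\ge2E_1$. □

### 3.3. Necessity of the best–worst comparisons

By Lemma 1, $E$ tends to zero as $K\to\infty$ with $\varepsilon$ fixed. The next proposition shows that this fails with one comparison fewer.

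**Proposition 3.** *Let $K\ge1+2\varepsilon$. A procedure has error at least $\frac12\ln(1+2\varepsilon)$ if it always asks at most $2n-4$ comparisons, or if it uses a fixed questionnaire that omits a best–worst pair.*

**Proof.** Put $\sigma=1+2\varepsilon$. Consider a partition of the criteria into an upper class containing $B$ and a lower class containing $W$. Assign base weights $K$ to $B$, $K/\sqrt\sigma$ to the other upper criteria, $1$ to $W$, and $\sqrt\sigma$ to the other lower criteria. Give the following answers.

- A *cross pair*, with one member in each class, receives the ratio of its base weights.
- Two intermediate criteria in the same class receive the answer 1.
- An upper intermediate $j$ receives $a_{Bj}=1+\varepsilon$, and a lower one receives $a_{jW}=1+\varepsilon$.

Suppose that the asked cross pairs do not connect all criteria. Let $S$ be the set of criteria that they do not connect to $B$. Since $\{B,W\}$ is asked, $S$ contains only intermediate criteria. Multiply the base weights in $S$ by $\sigma^{1/2}$ or by $\sigma^{-1/2}$ to obtain two vectors.

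In both vectors, all weights lie in $[1,K]$ and all asked cross ratios are exact. Ratios between intermediate criteria of one class are at most $\sqrt\sigma\le1+\varepsilon$. Ratios answered by $1+\varepsilon$ lie in $[1,\sigma]$. So both vectors are compatible with the answers. Their distance is $\ln\sigma$, which gives the bound. It remains to produce such a partition.

For a fixed questionnaire omitting $\{B,j\}$, put all intermediate criteria in the lower class. If it omits $\{j,W\}$, put them in the upper class. In either case, $j$ belongs to no asked cross pair.

For an adaptive procedure, maintain groups of criteria, initially singletons. A question between the group of $B$ and the group of $W$ is answered as a cross pair. Any other question is answered as a same-class pair, and the groups involved are merged if they are distinct. At the end, the group of $W$ is the lower class and all remaining criteria form the upper class. Every answer agrees with this partition.

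If the asked cross pairs connected all criteria, there would be at least $n-1$ of them. Every criterion would also lie in the group of $B$ or of $W$, which requires $n-2$ merging questions. The total would be at least $2n-3$. □

For moderate $K$, we need a finer argument.

**Proposition 4.** *Let $K>1+3\varepsilon$, and consider a procedure with error at most $E_0$. Assume either that $K>4+5\varepsilon$, or that $n\ge8$ and the procedure always asks at most $2n-3$ comparisons. Then on some compatible input it asks every best–worst pair.*

**Proof.** The function $u(\eta)=\operatorname{arsinh}(\varepsilon e^\eta/\sqrt g)$ is strictly increasing and strictly convex, and $u(0)=E_0/2$. By (6), $E_0<\ln(1+2\varepsilon)<\ln g$. We may therefore choose $\eta>0$ so small that

$$\eta+u(\eta)\le\tfrac12\ln g,\qquad 2\eta+u(\eta)\le\ln(1+\varepsilon). \tag{8}$$

If $K>4+5\varepsilon$, we also require $2\eta+2u(\eta)\le\ln(1+\varepsilon)$, which (6) permits.

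Fix $w_W=1$ and $w_B=g$, and answer 1 to every intermediate pair. When an intermediate criterion $j$ is first compared with a reference, answer $\sqrt{ge^{-2\eta}+\varepsilon^2}$. Give $j$ the center $y_j^\circ=-\eta$ if this reference is $W$, and $y_j^\circ=\eta$ if it is $B$. If $j$ is later compared with the other reference, answer $\sqrt{ge^{2\eta}+\varepsilon^2}$. A criterion never compared with a reference has center 0.

The numbers within $\varepsilon$ of $\sqrt{z^2+\varepsilon^2}$ are those of the form $ze^t$ with $|t|\le\operatorname{arsinh}(\varepsilon/z)$. Thus the first answer allows $|y_j-y_j^\circ|\le u(\eta)$, and both answers together allow $|y_j-y_j^\circ|\le u(-\eta)$. By (8), the vector of centers is compatible with all answers.

Call an intermediate criterion *deficient* if, when the procedure stops, it has not been compared with both references. Suppose that there are $t\ge1$ deficient criteria. If $K>4+5\varepsilon$, take any deficient $j$ and any other intermediate $k$. Otherwise, take such $j,k$ for which $\{j,k\}$ was not asked. If no such pair existed, then since $m\ge6$, the number of comparisons would be at least

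$$1+2(m-t)+\frac{t(m-1)}2>2m+1=2n-3.$$

Now define two vectors by

$$y_j=y_j^\circ\pm u(\eta),\qquad y_k=y_k^\circ\mp u(-\eta),$$

leaving the other intermediate criteria at their centers. Both agree with the answers on best–worst pairs. By (8), their weights lie in $[1,g]$, and they agree with the answer 1 on every intermediate pair other than $\{j,k\}$. That pair is either unasked or covered by the additional condition on $\eta$. The distance between the vectors is

$$2u(\eta)+2u(-\eta)>4u(0)=2E_0.$$

This contradicts the two-point bound, so no criterion is deficient. □

Propositions 1–4 together give the main result.

**Theorem 1.** *Let $n\ge4$. Assume either that $\varepsilon\ge1/4$ and $K>4+5\varepsilon$, or that $0<\varepsilon<1/4$ and $K\ge9$. With $E$ as in (3), the following hold.*

1. *$R_{\rm BW}=R_{\rm all}=E$, and the difference rule attains this error.*
2. *Every procedure with error $E$, adaptive or not, asks at least $2n-3$ comparisons on some compatible input.*
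3. *A fixed questionnaire admits a weighting rule with error $E$ if and only if it contains all $2n-3$ best–worst pairs.*

**Proof.** Part 1 follows from Lemma 1 and Propositions 1 and 2. It implies sufficiency in part 3.

If $\varepsilon\ge1/4$, then $E=E_0$, and Proposition 4 gives the remaining claims. If $\varepsilon<1/4$, then $g>8.75$, and Lemma 1 gives

$$E\le\varepsilon\sqrt{4/g+1/g^2}<0.69\,\varepsilon<\varepsilon-\varepsilon^2\le\tfrac12\ln(1+2\varepsilon).$$

The remaining claims then follow from Proposition 3. □

**Theorem 2.** *Let $n\ge4$, $\varepsilon\ge1/4$ and $K>1+3\varepsilon$. Then*

$$\frac{n-3}{n-2}\,E\le R_{\rm all}\le R_{\rm BW}=E.$$

*Moreover, $R_{\rm all}=E$ if $K\ge4+5\varepsilon$ or $E\le\frac{n-3}{n-2}\ln(1+2\varepsilon)$. The latter condition holds for all sufficiently large $n$.*

*If $n\ge8$, no procedure limited to $2n-4$ comparisons has error at most $E$. In that case, the best–worst pairs also form the only fixed questionnaire of size $2n-3$ that admits error at most $E$.*

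**Proof.** Here $E=E_0<\ln(1+2\varepsilon)$ by Lemma 1 and (6). Apply Propositions 1, 2 and 4. □

### 3.4. Accuracy of the analytical solution

The secondary objective of [6] was introduced to obtain uniqueness. It also has a substantial effect on accuracy.

**Theorem 3.**

1. *For any $T\in[K-\varepsilon,K+\varepsilon]$, the weights (2) have error at most*
$$2F(\varepsilon)\le\frac{2\varepsilon}{\sqrt g}\sqrt{1+\frac1g}.$$
*This applies to $T=K$ and to the best-to-worst ratio of an optimal solution of (1). For fixed $\varepsilon$, the ratio of this error to $R_{\rm all}$ tends to 1 as $K\to\infty$, uniformly in $n$.*
2. *If $n\ge5$ and $\sqrt g\ge1+\varepsilon$, there is a compatible $(w,A)$ for which some optimal solution of (1) is at distance $2E_0$ from $w$.*

**Proof.** (1) For intermediate $j$, the pair $(v_j,T/v_j)$ has product $T$ and difference $d_j$. The difference of the true pair $(w_j/w_W,w_B/w_j)$ is within $2\varepsilon$ of $d_j$. Lemma 1 gives $|y_j(v)-y_j(w)|\le F(\varepsilon)$. The pairs $(T,1)$ and $(w_B/w_W,1)$ give the same bound for $B$, and hence for $W$. Thus $H(v,w)\le2F(\varepsilon)$.

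The true vector is feasible in (1) with $\xi=\varepsilon$, so every optimal solution has $|T-K|\le\varepsilon$. The limit follows because $R_{\rm all}\ge E_0$ for $K\ge4+5\varepsilon$, and $E_0\sim2\varepsilon/\sqrt g$.

(2) Let $w_W=1$, $w_B=g$, $w_i=\mu+\varepsilon$ and $w_j=\mu-\varepsilon$, with all four reference judgments on $i,j$ equal to $\mu$. For every other intermediate $k$, let $w_k=\sqrt g$ and $a_{Bk}=a_{kW}=\sqrt g-\varepsilon$. These answers are compatible with $w$.

A solution $v$ of (1) with $\xi<\varepsilon$ would satisfy $(v_B/v_k)(v_k/v_W)<g<v_B/v_W$, which is impossible. So the optimal value is $\varepsilon$. Exchanging $w_i$ and $w_j$ gives an optimal solution at distance $2E_0$ from $w$. □

### 3.5. Value errors and other error scales

Weights are usually applied in an additive value function. For normalized weights and scores in $[0,1]$, the largest error in the value of an alternative is

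$$\Delta(v,w)=\max_S\big(w(S)-v(S)\big),\qquad w(S)=\sum_{j\in S}w_j .$$

**Proposition 5.** *Fix $\varepsilon\ge1/4$ and $K\ge4+5\varepsilon$. The difference rule guarantees $\Delta\le\tanh(E/4)$. Every procedure has worst-case $\Delta$ at least $\tanh(E/4)-O(1/n)$.*

**Proof.** Put $s=e^E$ and $\psi(f)=sf/(sf+1-f)-f$. On $[0,1]$, $\psi$ has maximum $\tanh(E/4)$, at $f=1/(1+\sqrt s)$.

If $H(v,w)\le E$, then $w_iv_j\le s\,v_iw_j$. Summing over $i\in S$ and $j\notin S$ gives $w(S)-v(S)\le\psi(v(S))$. This proves the upper bound.

For the lower bound, use the complete matrix in Proposition 2(1). Let $S$ consist of the $k=\lfloor m/(1+\sqrt s)\rfloor$ intermediate criteria with the smallest estimated weights, so that $v(S)\le k/m$. In (7), take $w_j=\mu+\varepsilon$ on $S$ and $w_j=\mu-\varepsilon$ on the other intermediate criteria. After normalization,

$$w(S)-v(S)\ge\frac{ks}{ks+m-k+(g+1)/(\mu-\varepsilon)}-\frac km=\tanh\frac E4-O(1/n).\qquad\square$$

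We next vary the error model. Let $h:\mathbb R\to\mathbb R$ be odd, continuous, strictly increasing, and convex on $[0,\infty)$. On pairs other than $\{B,W\}$, replace the tolerance condition by

$$|h(\ln a_{ij})-h(\ln(w_i/w_j))|\le\varepsilon.$$

Let the first comparison establish that $\ln(w_B/w_W)\in[L,L+\delta]$. Additive errors correspond to $h(z)=e^z-1$ for $z\ge0$, and multiplicative errors to $h(z)=z$.

Put $\tau=h^{-1}(2\varepsilon)$ and assume $L\ge\tau$. By convexity, there is a unique $E_h\in(0,\tau]$ with

$$h\Big(\frac{L+E_h}2\Big)-h\Big(\frac{L-E_h}2\Big)=2\varepsilon .$$

**Theorem 4.** *In this model,*

$$\min\Big\{E_h,\frac{n-3}{n-2}\tau\Big\}\le R_{\rm all}\le R_{\rm BW}\le E_h+\frac\delta2 .$$

*In particular, $R_{\rm BW}=R_{\rm all}$ for all sufficiently large $n$ if $\delta=0$, $L>\tau$, and $h$ is strictly convex on $[0,\infty)$.*

**Proof.** For the lower bound, repeat the proof of Proposition 2(2) with $w_B=e^L$. Place the reference answers midway between $h((L-E_h)/2)$ and $h((L+E_h)/2)$ on the $h$-scale. For the intermediate pairs, use $h(z)+h(z')\le h(z+z')\le2\varepsilon$.

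For the upper bound, let $w,w'$ be compatible with the same best–worst answers, and let $j$ be intermediate. Put $P=\ln(w_j/w_W)$ and $Q=\ln(w_B/w_j)$, and define $P',Q'$ likewise. The numbers $P-P'$ and $Q'-Q$ differ by at most $\delta$, and their mean is $y_j(w)-y_j(w')$. This mean is therefore at most $t+\delta/2$, where $t$ is the smaller of the two numbers.

Suppose that $t>E_h$. The intervals $[P-t,P]\subset[P',P]$ and $[Q,Q+t]\subset[Q,Q']$ each have $h$-increment at most $2\varepsilon$. Their midpoints sum to $P+Q\ge L$, so one midpoint is at least $L/2$. By convexity and the definition of $E_h$, that interval has increment greater than $2\varepsilon$, a contradiction.

Thus each intermediate coordinate has a range of length at most $E_h+\delta/2$. The ranges for $B$ and $W$ have length at most $\delta/2$. Taking midpoints proves the upper bound. Finally, strict convexity and $L>\tau$ imply $E_h<\tau$, which gives the last claim. □

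### 3.6. Random judgment errors

Under independent random errors, additional answers always help. The relevant question is then how to allocate a given number of questions, for example across a homogeneous panel.

Suppose that a response to $\{i,j\}$ is $\varphi(w_i/w_j)$ plus independent centered Gaussian noise of constant variance. A *design* $\pi$ is a probability distribution on the pairs. The parameters are $x_j=\ln(w_j/w_W)$ for $j\ne W$. Up to a constant factor, the Fisher information matrix $M(\pi,w)$ has quadratic form

$$z\mapsto\sum_{\{i,j\}}\pi_{ij}\,r_{ij}^2(z_i-z_j)^2,\qquad r_{ij}=\max\Big\{\frac{w_i}{w_j},\frac{w_j}{w_i}\Big\},\quad z_W=0.$$

Given $\gamma$, a design is *maximin D-optimal* if it maximizes the minimum of $\det M(\pi,w)$ over all $w$ with $1=w_W\le w_j\le w_B=\gamma$.

**Theorem 5.** *Let $\gamma\ge2$ and*

$$\theta=\min\Big\{1,\frac{4\gamma m}{(4\gamma-1)(m+1)}\Big\}.$$

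*The unique maximin D-optimal design $\pi^*$ gives mass $1-\theta$ to $\{B,W\}$, mass $\theta/(2m)$ to each other best–worst pair, and no mass to the remaining pairs.*

**Proof.** Write $\lambda=\theta/(2m)$, $\nu=1-\theta$ and $S_j=w_j^2+\gamma^2/w_j^2$ for intermediate $j$. Eliminating the intermediate coordinates gives

$$\det M(\pi^*,w)=\lambda^m\gamma^2\Big(\nu\prod_jS_j+\lambda\sum_j\prod_{k\ne j}S_k\Big).$$

This increases in each $S_j$, and $S_j\ge2\gamma$. So its minimum is attained at the vector $w^\circ$ whose intermediate weights all equal $\sqrt\gamma$.

We now apply the Kiefer–Wolfowitz argument [13] at $w^\circ$. The quadratic form of $M^*=M(\pi^*,w^\circ)$ is

$$Cz_B^2+2\lambda\gamma\sum_j(z_j-z_B/2)^2,\qquad C=\nu\gamma^2+m\lambda\gamma/2 .$$

Let $M_e$ be the information matrix at $w^\circ$ of the design concentrated on a pair $e$. From this diagonal form,

$$\operatorname{tr}\big((M^*)^{-1}M_e\big)=\begin{cases}\gamma^2/C,& e=\{B,W\},\\[2pt] \dfrac1{2\lambda}+\dfrac{\gamma}{4C},& e\text{ another best–worst pair},\\[6pt] 1/(\lambda\gamma),&\text{otherwise.}\end{cases}$$

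If $\theta<1$, then $C=\gamma^2/(m+1)$, and the first two values equal $m+1$. If $\theta=1$, then $4\gamma\le m+1$ and $C=\gamma/4$, so they equal $4\gamma$ and $m+1$. The third value is $2m/(\theta\gamma)<m+1$, because $\theta>m/(m+1)$ and $\gamma\ge2$.

Hence $\operatorname{tr}((M^*)^{-1}M(\pi,w^\circ))\le m+1$ for every design $\pi$. The matrices have order $m+1$. The arithmetic–geometric mean inequality for the eigenvalues gives $\det M(\pi,w^\circ)\le\det M^*$, with equality only if $M(\pi,w^\circ)=M^*$. The quadratic form determines every $\pi_{ij}$, so equality forces $\pi=\pi^*$. For $\pi\ne\pi^*$, therefore,

$$\min_w\det M(\pi,w)\le\det M(\pi,w^\circ)<\det M^*=\min_w\det M(\pi^*,w).\qquad\square$$

## 4. Example validation

### 4.1. Numerical examples

**Example 1.** Take the car purchase data of [4], also used in [6]:

$$A_B=(2,1,4,3,8),\qquad A_W=(4,8,2,3,1).$$

Let $\varepsilon=1/2$. Since $K=8>6.5$, Theorem 1 applies. The intermediate criteria have differences $d_1=2$, $d_3=-2$ and $d_4=0$. After normalization, rule (5) gives

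$$v=(0.2245,\ 0.4484,\ 0.1122,\ 0.1587,\ 0.0562).$$

Every ratio is correct within a factor $e^E\approx1.438$. No method using all ten comparisons can guarantee a smaller factor for all DMs with this $K$ and $\varepsilon$. The solution in [6] is $(0.2230,0.4513,0.1122,0.1581,0.0554)$, for which Theorem 3 guarantees the factor $1.455$.

**Example 2.** Let $K=9$ and $\varepsilon=1$. Then $\mu=3$, and Theorem 2 gives $R_{\rm BW}=R_{\rm all}=\ln2$ for every $n\ge4$. The least favorable matrix has $a_{BW}=9$, $a_{Bj}=a_{jW}=3$, and all intermediate comparisons equal to 1. For $n=4$, it is compatible with both $(8,4,2,1)$ and $(8,2,4,1)$. In this case, the equality of the two minimax errors also holds when answers are restricted to the integer scale.

### 4.2. Comparative analysis and discussion

**Table 1.** Worst-case factor by which a weight ratio can be wrong, for $n=8$ and $K=9$.

| Method | Comparisons | $\varepsilon=1/2$ | $\varepsilon=1$ |
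|---|---|---|---|
| Complete matrix, best possible rule | 28 | 1.407 | 2 |
| BWM, difference rule (5) | 13 | 1.407 | 2 |
| BWM, analytical solution (2) | 13 | ≤ 1.421 | ≤ 2.021 |
| BWM, worst optimal solution of (1) | 13 | ≥ 1.979 | ≥ 4 |
| Complete matrix, row geometric mean | 28 | ≥ 1.837 | ≥ 2.828 |
| Best-to-others vector only, best possible rule | 7 | 2 | 3 |

The first four rows follow from Theorems 1–3.

For the fifth row, let $w_B=K$ and let all other weights equal 1. Fix an intermediate $i$. Answer $1+\varepsilon$ for $a_{kW}$ with $k$ intermediate, and for $a_{ik}$ with $k\ne i$ intermediate. Answer the other pairs exactly. The geometric mean then gives $v_i/v_W=(1+\varepsilon)^{2(n-2)/n}$, although the true ratio is 1.

For the last row, each ratio $w_B/w_j$ is known within an interval of logarithmic length at most $\ln(1+2\varepsilon)$, so midpoints achieve that error. Two intermediate criteria with $a_{Bj}=1+\varepsilon$ give the matching two-point bound.

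In this setting, 13 best–worst comparisons give a better guarantee than the geometric mean of all 28. The reason is that a fixed additive error is a smaller relative error on a large ratio, and every criterion has a ratio of at least $\sqrt{w_B/w_W}$ with one of the two references.

The results have three limits. They concern worst-case guarantees, so further comparisons may still help for a particular DM. The general lower bounds allow real-valued answers. Finally, the error model matters: under purely multiplicative errors, $E_h=\tau$ in Theorem 4, and the guarantee no longer improves as the best-to-worst ratio grows.

## 5. Conclusions and future studies

Under bounded additive errors and the conditions of Theorem 1, the best–worst pairs form the unique minimal questionnaire with the worst-case accuracy of the complete matrix. The number $2n-3$ cannot be reduced by adaptive questioning. The optimal weights have a closed form based on the differences $a_{jW}-a_{Bj}$. The solution of Wu et al. preserves these differences, which explains its near-optimality.

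Three problems remain. The first is to find $R_{\rm all}$ exactly for the small values of $K$ not settled by Theorems 1 and 2. The second is to treat integer-valued answers in general. The third is to estimate the error scale $h$ experimentally, since it determines how much the two references contribute.
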